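\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof of Convergence for Leverage Score Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leverage score inversion asks for a vector $x$ at which $\diag(Ax-b)^{-1}A$ has prescribed leverage scores. Li, Song, Wang, Yin and Yu gave convergence bounds for gradient descent and Newton's method on a regularized form of this problem. Their argument expands the Hessian into six terms and estimates the size and the Lipschitz constant of each. We derive the convergence of both methods from one Lipschitz estimate for the gradient. That estimate follows from the identity $J'=JUJ-U$ for the reflection $J$ in the column space. No formula for the Hessian and no outside convergence theorem is used. The lower bound on the regularization weights is misstated in the original paper, and we show that both of its theorems fail as printed. Under the bound that its own argument calls for, we obtain all of its iteration counts and running times, and Newton's method converges from every starting point.
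\end{abstract}

\section{Introduction}

The leverage scores of a matrix are the diagonal entries of the orthogonal projection onto its column space. They are usually computed in order to sample or reweight rows. Li, Song, Wang, Yin and Yu \cite{lsw+24} asked how to go back from the scores to a parameter that produced them.

\begin{definition}[Regularized leverage score inversion \cite{lsw+24}]\label{def:problem}
Let $A\in\R^{n\times d}$ have rank $d$, let $b,w\in\R^n$, and let $c\in[0,1]^n$ be the target scores. Put $s(x):=Ax-b$ and $W:=\diag(w)$. If $s(x)$ has no zero entry, let $\sigma(x)\in\R^n$ list the leverage scores of $A(x):=\diag(s(x))^{-1}A$. The task is to minimize
\begin{align*}
L(x):=\tfrac12\|\sigma(x)-c\|_2^2+\tfrac12\|WAx\|_2^2 .
\end{align*}
\end{definition}

Let $x^*$ be the minimizer, and let $R$ bound $\|A\|$ and the norms of the points considered. The main result of \cite{lsw+24} has two parts.
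\begin{itemize}
\item Gradient descent reaches $L(x_T)-L(x^*)\le\epsilon$ in $O(\epsilon^{-1}\poly(nd)\exp(R^2))$ steps, each of cost $O(n^2d+d^\omega)$.
\item Newton's method reaches $\|x_T-x^*\|_2\le\epsilon$ in $O(\log(1/\epsilon))$ steps from a good initial point, each of cost $O(n(\Tmat(d,n,n)+\Tmat(d,n,d))+d^\omega)$.
\end{itemize}

\paragraph{Challenge and Contribution.}
Most of the original proof is spent computing the Hessian and showing that it is positive definite and Lipschitz. We replace that work with Lemmas~\ref{lem:gradient} and~\ref{lem:lipschitz}, each proved in a few lines. They show that $\nabla L$ is a small Lipschitz perturbation of a fixed linear map, and then both methods are contractions.

One hypothesis has to be corrected. For parameters $\beta,l>0$, the weight condition is printed in \cite{lsw+24} as $w_i^2\ge-44\beta+l/\sigma_{\min}(A)^2$, which can allow $w=0$. Both parts are false under this condition (Appendix~\ref{app:counter}). The original argument calls for $+44\beta^{-2}$ in place of $-44\beta$, as Section~\ref{sec:problem} explains, and this is the statement we prove. As in \cite{lsw+24}, the guarantees concern the regularized loss $L$.

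\paragraph{Our Result.}
Suppose that the corrected weight condition holds and that $|s_i(x^*)|\ge\beta$ for all $i$. Write $r_0:=\|x_0-x^*\|_2$ and $\Lambda:=R^2\|w\|_\infty^2$. Our iterations clip slacks that come close to zero. This has no effect at points that satisfy the hypotheses of \cite{lsw+24}.

\begin{theorem}[Informal version of Theorem~\ref{thm:gd}]\label{thm:gd_informal}
Gradient descent reaches $L(x_T)-L(x^*)<\epsilon$ in $O((\Lambda/l)\log(2+\Lambda r_0^2/\epsilon))$ steps. When run from $0$ in the inner product of the regularizer, it needs $O(\log(n/\epsilon))$ steps. A step costs $O(n^2d+d^\omega)$.
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:newton}]\label{thm:newton_informal}
From any starting point, Newton's method reaches $\|x_T-x^*\|_2<\epsilon$ in $O(\log(2+Rr_0/(\beta\sqrt l\,\epsilon)))$ steps. From a good initial point, every $T>\log_{10}(r_0/\epsilon)$ suffices. A step costs $O(d\,\Tmat(d,n,n)+d^\omega)$.
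\end{theorem}

\paragraph{Notations.}
We write $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms, $\circ$ for the entrywise product, and $\dg(X)$ for the vector of diagonal entries. We often use $\|\dg(X)\|_2\le\|X\|_F$ and $\|XYZ\|_F\le\|X\|\|Y\|_F\|Z\|$. Time counts arithmetic operations. An $i\times j$ by $j\times k$ product costs $\Tmat(i,j,k)$, and $\omega$ is the matrix multiplication exponent.

\paragraph{Roadmap.}
Sections~\ref{sec:related} and~\ref{sec:overview} cover earlier work and the idea of the proof. Section~\ref{sec:problem} fixes the hypotheses. Sections~\ref{sec:gradient} and~\ref{sec:lipschitz} prove the Lipschitz estimate, and Sections~\ref{sec:gd} and~\ref{sec:newton} apply it to the two methods. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\paragraph{Leverage Score.}
The scores of $A(x)$ appear in Vaidya's volumetric method \cite{v89}. The derivative of the projection under row scaling is well known; see \cite[Lemma 49]{ls19}, \cite[Appendix B]{kv23} and \cite[Lemma 5.1]{lsw+24}. Identity~\eqref{eq:J} is that formula written for the reflection, and we include its proof.

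\paragraph{Inverting Problem.}
The problem, the regularized loss and the choice of algorithms come from \cite{lsw+24}. We know of no other proof of their theorems. Li, Song, Xu and Yin \cite{lsxy24} use the same term-by-term analysis to invert the gradient of the loss. When the row weights are free, prescribing the scores is the frame scaling problem \cite{dr24,jlt25}. Here the weights are tied to $Ax-b$.

\paragraph{First- and Second-Order Methods.}
Our gradient step is analyzed by Zarantonello's classical contraction argument \cite{z60}. Karimireddy, Stich and Jaggi \cite{ksj18}, inspired by \cite{cmtv17}, showed that a Hessian which varies by a bounded factor gives global linear convergence of the damped Newton method, with no Lipschitz condition on the Hessian. Section~\ref{sec:newton} follows this principle with unit steps. Appendix~\ref{app:warm} follows the usual local analysis \cite[Section 5.3.2]{b15}. Cutting off a nonlinearity to make it globally Lipschitz is also a standard device. What we add is the estimate that lets these ideas apply here.

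\section{Technique Overview}\label{sec:overview}

\paragraph{The Reflection.}
We treat the slack vector $s\in\R^n$ as the variable, and we replace the projection $P$ by $J=2P-I$. If $E$ is the diagonal matrix of residuals, the gradient of the data term is $\frac12\diag(s)^{-1}\dg(JEJ-E)$. Where all $|s_i|$ are at least about $\beta$, each factor is bounded in spectral norm and Lipschitz in Frobenius norm. The product rule then gives the Lipschitz constant $5\beta^{-2}$, whatever $A$, $n$ and $d$ are. Clipping the slacks makes this true on all of $\R^n$, so we never have to locate the iterates.

\paragraph{The Regularizer.}
In the same variable, the regularizer has curvature at least $44\beta^{-2}$. This is more than eight times the Lipschitz constant. The error in a Newton step is caused only by the data term, so it is a fixed fraction of the previous error.

\section{Problem Formulation}\label{sec:problem}

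\begin{assumption}\label{ass:main}
The numbers $R,\beta,l$ are positive, and
\begin{itemize}
\item $\|A\|\le R$;
\item $L$ has a minimizer $x^*$ with $|s_i(x^*)|\ge\beta$ for all $i$;
\item $w_i^2\ge44\beta^{-2}+l/\sigma_{\min}(A)^2$ for all $i$.
\end{itemize}
\end{assumption}

This assumption is in force everywhere except Appendix~\ref{app:counter}. We compare it with \cite{lsw+24}, where $S(x)=\diag(s(x))$.

The slack condition is written there as $\|S(x)\|\ge\beta$. It is used as $\|S(x)^{-1}\|\le\beta^{-1}$ at every point considered (their Lemma E.1). We need it only at $x^*$. Their other conditions, $\|x\|_2\le R$, $\sigma_{\min}(A(x))\ge\beta$ and $\beta<0.1$, enter only when we compare bounds in Appendix~\ref{app:main}.

Their weights are meant to outweigh a matrix $S(x)^{-1}(\sum_{q=1}^6D_q)S(x)^{-1}$, in which the bounds on the $D_q$ add up to $44$ (their Lemmas D.2--D.5). The two outer factors contribute $\beta^{-2}$, and the result must be added to $l/\sigma_{\min}(A)^2$. This gives our third condition. Finally, their pseudocode differentiates the data term alone, while their analysis is of $L$. We follow the analysis.

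Set
\begin{align*}
\tau:=0.9\beta,\qquad \lambda:=5\beta^{-2},\qquad Q:=A^\top W^2A,\qquad \|v\|_Q:=\|WAv\|_2 .
\end{align*}
Then $4\tau^{-2}\le\lambda$ and $w_i^2\ge8\lambda+l/\sigma_{\min}(A)^2$. Hence
\begin{align}\label{eq:Q}
\|v\|_Q^2\ge8\lambda\|Av\|_2^2+l\|v\|_2^2\qquad\text{for all }v\in\R^d .
\end{align}

\section{Gradient and Hessian}\label{sec:gradient}

\begin{definition}\label{def:g}
For $s\in\R^n$, let $D$ be the diagonal matrix with entries $\max\{|s_i|,\tau\}$. Put $B:=D^{-1}A$ and $P:=B(B^\top B)^{-1}B^\top$, and define
\begin{gather*}
J:=2P-I,\qquad E:=I\circ P-\diag(c),\qquad K:=JEJ-E,\\
\Phi:=\diag(s)D^{-2},\qquad g(s):=\tfrac12\dg(\Phi K).
\end{gather*}
Let $\Omega:=\{s:|s_i|>\tau\text{ for all }i\}$ be the open set on which nothing is clipped.
\end{definition}

Along a line $s+\theta h$, these objects are continuous in $\theta$ and smooth except at finitely many points. A prime denotes the derivative in $\theta$, and $U:=D^{-1}D'$.

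\begin{lemma}\label{lem:gradient}
We have
\begin{align}\label{eq:J}
J'=JUJ-U .
\end{align}
If $s(x)\in\Omega$, then $\nabla L(x)=Qx+A^\top g(s(x))$.
\end{lemma}

\begin{proof}
From $B'=-UB$ we get $(B^\top B)'=-2B^\top UB$, and so $P'=2PUP-UP-PU$. Twice this equals $JUJ-U$, which proves \eqref{eq:J}.

On $\Omega$ we have $U=\Phi\diag(h)$. Therefore
\begin{align*}
(\tfrac12\|E\|_F^2)'=\tr(EP')=\tfrac12\tr(E(JUJ-U))=\tfrac12\tr(UK)=\langle g,h\rangle ,
\end{align*}
where the first step holds because $E$ is diagonal, the second is \eqref{eq:J}, and the third uses cyclicity of the trace. At $s=s(x)\in\Omega$, the matrices $B$ and $A(x)$ differ only in the signs of their rows, so they have the same leverage scores. Thus $\|E\|_F=\|\sigma(x)-c\|_2$, and the chain rule gives $\nabla L$.
\end{proof}

\begin{definition}[The iterations]\label{def:iterations}
Let $G(x)$ be the Jacobian of $g$ at $s(x)$ if $s(x)\in\Omega$, and let $G(x):=0$ otherwise. Put
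\begin{align*}
p(x):=Qx+A^\top g(s(x)),\qquad H(x):=Q+A^\top G(x)A .
\end{align*}
Gradient descent, gradient descent in the inner product of $Q$, and Newton's method are
\begin{align}
x_{t+1}&=x_t-\Lambda^{-1}p(x_t),\label{eq:gd}\\
x_{t+1}&=x_t-Q^{-1}p(x_t),\label{eq:pgd}\\
x_{t+1}&=x_t-H(x_t)^{-1}p(x_t).\label{eq:newton}
\end{align}
In each case we write $\delta_t:=x_t-x^*$.
\end{definition}

By Lemma~\ref{lem:gradient}, $p=\nabla L$ and $H=\nabla^2L$ wherever $s(x)\in\Omega$. So \eqref{eq:gd} and \eqref{eq:newton} are exactly the iterations analyzed in \cite{lsw+24} whenever the iterates satisfy the slack condition assumed there.

\section{The Gradient is Lipschitz}\label{sec:lipschitz}

\begin{lemma}\label{lem:lipschitz}
The map $g$ is $\lambda$-Lipschitz on $\R^n$.
\end{lemma}

\begin{proof}
Fix a line with direction $h$, and let $a:=\|h\|_2/\tau$. The matrix $J$ is a reflection, and $P_{ii},c_i\in[0,1]$. Hence
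\begin{align*}
\|J\|=1,\qquad\|E\|\le1,\qquad\|K\|\le2,\qquad\|\Phi\|\le1/\tau .
\end{align*}
Each $U_{ii}$ is $h_i/s_i$ or $0$, and each $\Phi_{ii}'$ is $-h_i/s_i^2$ or $h_i/\tau^2$, according as $|s_i|>\tau$ or not. So $\|U\|_F\le a$ and $\|\Phi'\|_F\le a/\tau$. By \eqref{eq:J} and $E'=\frac12I\circ J'$,
\begin{align*}
\|J'\|_F\le2a,\qquad\|E'\|_F\le a,\qquad\|K'\|_F\le2\|J'\|_F+2\|E'\|_F\le6a .
\end{align*}
It follows that
\begin{align*}
\|g'\|_2\le\tfrac12\big(\|\Phi'\|_F\|K\|+\|\Phi\|\|K'\|_F\big)\le4a/\tau\le\lambda\|h\|_2 .
\end{align*}
Integrating along the line proves the lemma.
\end{proof}

\begin{corollary}\label{cor:split}
Let $x\in\R^d$, $\delta:=x-x^*$ and $\xi:=g(s(x))-g(s(x^*))$. Then
\begin{align*}
p(x)=Q\delta+A^\top\xi,\qquad\|\xi\|_2\le\lambda\|A\delta\|_2,\qquad\|G(x)\|\le\lambda .
\end{align*}
\end{corollary}

\begin{proof}
Since $s(x^*)\in\Omega$, we have $p(x^*)=\nabla L(x^*)=0$. Subtract this from $p(x)$. Both bounds follow from Lemma~\ref{lem:lipschitz}.
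\end{proof}

\section{Analysis of Gradient Descent}\label{sec:gd}

\begin{lemma}\label{lem:gd}
The following hold.
\begin{itemize}
\item {\bf Part 1.} Iteration \eqref{eq:gd} satisfies $\|\delta_{t+1}\|_2^2\le(1-\frac{l}{3\Lambda})\|\delta_t\|_2^2$.
\item {\bf Part 2.} Iteration \eqref{eq:pgd} satisfies $\|\delta_{t+1}\|_Q\le\frac18\|\delta_t\|_Q$.
\item {\bf Part 3.} If $\epsilon\in(0,0.1)$ and $\|x-x^*\|_Q^2\le\epsilon$, then $L(x)-L(x^*)<\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
In Corollary~\ref{cor:split}, put $\zeta:=W^{-1}\xi$. Since $w_i^2\ge8\lambda$,
\begin{align*}
p(x)=(WA)^\top(WA\delta+\zeta),\qquad\|\zeta\|_2\le\tfrac18\|\delta\|_Q .
\end{align*}
Cauchy--Schwarz and $\|WA\|^2\le\Lambda$ now give
\begin{align}\label{eq:mono}
\tfrac78\|\delta\|_Q^2\le\langle p(x),\delta\rangle\le\tfrac98\|\delta\|_Q^2,\qquad\|p(x)\|_2^2\le\tfrac{81}{64}\Lambda\|\delta\|_Q^2 .
\end{align}

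{\bf Proof of Part 1.} Expanding the square and using \eqref{eq:mono},
\begin{align*}
\|\delta_{t+1}\|_2^2\le\|\delta_t\|_2^2-(\tfrac74-\tfrac{81}{64})\Lambda^{-1}\|\delta_t\|_Q^2 .
\end{align*}
The bracket exceeds $\frac13$, and $\|\delta_t\|_Q^2\ge l\|\delta_t\|_2^2$ by \eqref{eq:Q}.

{\bf Proof of Part 2.} With $\zeta$ taken at $x_t$, we have $WA\delta_{t+1}=-WAQ^{-1}(WA)^\top\zeta$. The matrix $WAQ^{-1}(WA)^\top$ is an orthogonal projection, so $\|\delta_{t+1}\|_Q\le\|\zeta\|_2$.

{\bf Proof of Part 3.} By \eqref{eq:Q}, $\|A\delta\|_2\le0.05\beta$. So the slacks stay in $\Omega$ on the segment from $x^*$ to $x$, and \eqref{eq:mono} gives
\[
L(x)-L(x^*)=\int_0^1\langle p(x^*+\theta\delta),\delta\rangle\,\mathrm{d}\theta\le\tfrac9{16}\|\delta\|_Q^2<\epsilon . \qedhere
\]
\end{proof}

\section{Analysis of Newton's Method}\label{sec:newton}

\begin{lemma}\label{lem:newton}
Iteration \eqref{eq:newton} is well defined for every $x_0$. For $T\ge1$,
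\begin{align*}
\|\delta_T\|_2\le\frac{6R}{\beta\sqrt l}\,(2/7)^T r_0 .
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:Q} and $\|G(x)\|\le\lambda$, we have $v^\top H(x)v\ge7\lambda\|Av\|_2^2+l\|v\|_2^2$. In particular $H(x)$ is invertible. Let $\xi_t$ be the vector of Corollary~\ref{cor:split} at $x_t$, and put $\nu_t:=G(x_t)A\delta_t-\xi_t$. The terms containing $Q$ cancel in the Newton step:
\begin{align*}
H(x_t)\delta_{t+1}=H(x_t)\delta_t-p(x_t)=A^\top\nu_t,\qquad\|\nu_t\|_2\le2\lambda\|A\delta_t\|_2 .
\end{align*}
Taking the inner product with $\delta_{t+1}$ gives
\begin{align}\label{eq:step}
7\lambda\|A\delta_{t+1}\|_2^2+l\|\delta_{t+1}\|_2^2\le\|A\delta_{t+1}\|_2\|\nu_t\|_2\le2\lambda\|A\delta_{t+1}\|_2\|A\delta_t\|_2 .
\end{align}
The first term on the left shows that $\|A\delta_{t+1}\|_2\le\frac27\|A\delta_t\|_2$, so $\|A\delta_t\|_2\le(2/7)^tRr_0$. The second term then shows that $l\|\delta_T\|_2^2\le7\lambda(2/7)^{2T}R^2r_0^2$. Finally, $7\lambda<36\beta^{-2}$.
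\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both methods converge because the gradient of the data term has a Lipschitz constant smaller than one eighth of the curvature of the regularizer. The only facts about leverage scores that we needed are the derivative of the projection and the bound $0\le P_{ii}\le1$. Neither this argument nor the original one shows that $x^*$ is close to a minimizer of the unregularized loss.

\appendix

\paragraph{Roadmap.}
Appendix~\ref{app:warm} sharpens the Newton count for a good initial point. Appendix~\ref{app:time} bounds the cost of a step. Appendix~\ref{app:counter} gives the counterexamples, and Appendix~\ref{app:main} states the formal theorems.

\section{Newton's Method from a Good Initial Point}\label{app:warm}

Lemma~\ref{lem:newton} already gives $O(\log(1/\epsilon))$ steps. The formal statement in \cite{lsw+24} has the count $\log(r_0/\epsilon)$, without the additive term $\log(R/(\beta\sqrt l))$. To match it, we differentiate once more.

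\begin{lemma}\label{lem:warm}
Let $M:=100R^3\beta^{-3}$. Iteration \eqref{eq:newton} satisfies $\|\delta_{t+1}\|_2\le(M/l)\|\delta_t\|_2^2$.
\end{lemma}

\begin{proof}
Put $h:=-A\delta_t$. By the first inequality in \eqref{eq:step}, it is enough to show that $\|\nu_t\|_2\le100\beta^{-3}\|h\|_2^2$. If $\|h\|_2\ge0.1\beta$, this follows from $\|\nu_t\|_2\le2\lambda\|h\|_2$.

Otherwise the segment from $s(x_t)$ to $s(x^*)=s(x_t)+h$ lies in $\Omega$. On it, $U'=-U^2$ and $\Phi''=2\Phi U^2$. We keep the notation and bounds of Lemma~\ref{lem:lipschitz}. Differentiating \eqref{eq:J} gives $J''=J'UJ+JUJ'-JU^2J+U^2$, so $\|J''\|_F\le6a^2$ and $\|E''\|_F\le3a^2$. By the product rule,
\begin{align*}
\|K''\|_F&\le2\|J''\|_F+2\|E''\|_F+2\|J'\|_F^2+4\|J'\|_F\|E'\|_F\le34a^2,\\
\|g''\|_2&\le\tfrac12\big(\|\Phi''\|_F\|K\|+2\|\Phi'\|_F\|K'\|_F+\|\Phi\|\|K''\|_F\big)\le25a^2/\tau .
\end{align*}
The vector $\nu_t=g(s(x_t)+h)-g(s(x_t))-G(x_t)h$ is a Taylor remainder. Its norm is therefore at most $12.5\tau^{-3}\|h\|_2^2\le18\beta^{-3}\|h\|_2^2$.
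\end{proof}

\section{Computation}\label{app:time}

\begin{lemma}\label{lem:time}
A step of \eqref{eq:gd} or \eqref{eq:pgd} takes $O(n^2d+d^\omega)$ time. A step of \eqref{eq:newton} takes $O(d\,\Tmat(d,n,n)+d^\omega)$ time.
\end{lemma}

\begin{proof}
Let $m:=\Tmat(d,n,n)$, so that $n^2=O(m)$ and $m=O(n^2d)$. We use the standard fact that permuting the arguments of $\Tmat$ changes it by at most a constant factor. Since $d\le n$, the matrices $Q$, $Q^{-1}$, $Y:=(B^\top B)^{-1}B^\top$ and $P=BY$ cost $O(m+d^\omega)$. The diagonal of a product of two $n\times n$ matrices costs $O(n^2)$. So $g$ and $p$ cost a further $O(n^2)$.

If $s(x)\in\Omega$, the $j$-th column of $G(x)A$ is $g'$, taken in the direction of the $j$-th column of $A$. We can form $J'=4B(YUB)Y-2UP-2PU$ in time $O(m)$. The product rule then gives $g'$ in time $O(n^2)$, because each term has at most two non-diagonal factors. The $d$ columns cost $O(dm)$ in total. Forming $H(x)$ and solving the linear system adds $O(m+d^\omega)$.
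\end{proof}

\section{The Printed Weight Condition Does Not Suffice}\label{app:counter}

\paragraph{Gradient Descent.}
Take any $0<\beta\le10^{-5}$, and set
\begin{gather*}
A=\sqrt\beta\,(1,1)^\top,\qquad b=-\beta(99,101)^\top,\qquad c=(0.9,0.1)^\top,\\
R=98\sqrt\beta,\qquad l=1,\qquad w_1^2=w_2^2=10^{-5}\beta^{-2}.
\end{gather*}
Then $w_i^2\ge1/\beta\ge44\beta+l/\sigma_{\min}(A)^2$, so the printed condition holds even with its sign reversed. With $z:=100+x/\sqrt\beta$, we have $s(x)=\beta(z-1,z+1)^\top$ and
\begin{align*}
L=\Big(0.4-\frac{z}{z^2+1}\Big)^2+10^{-5}(z-100)^2 .
\end{align*}
The ball $|x|\le R$ is the interval $2\le z\le198$. On all of it, $s_i(x)\ge\beta$ and $\sigma_{\min}(A(x))\ge\beta$. At $z=2$ the loss is $0.09604$. Outside the ball the second term alone is larger than this, so $x^*$ lies in the ball.

For $20\le z\le180$ the first term lies between $0.1225$ and $0.16$. Thus $L>0.18$ at both ends of this interval, while $L<0.16$ at $z=100$. So $L$ has a stationary point inside the interval, and there $L>L(x^*)+0.02$. Gradient descent started at that point never moves, whatever the step sizes. The example also shows that the order $\beta^{-2}$ in Assumption~\ref{ass:main} cannot be lowered.

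\paragraph{Newton's Method.}
Take $b=0$, $w=0$ and $l=44\beta\sigma_{\min}(A)^2$, which the printed condition allows. Let $x^*$ be any point satisfying the other hypotheses, and put $c=\sigma(x^*)$. Then $L(\alpha x)=L(x)$ for $\alpha>0$, so $\nabla L(\alpha x)=\alpha^{-1}\nabla L(x)$. Differentiating at $\alpha=1$ gives $\nabla^2L(x)\,x=-\nabla L(x)$. Hence the Newton step is either undefined or equal to $x\mapsto2x$, however close $x_0$ is to $x^*$.

\section{Main Theorems}\label{app:main}

\begin{theorem}[Formal version of Theorem~\ref{thm:gd_informal}]\label{thm:gd}
Let Assumption~\ref{ass:main} hold and let $\epsilon\in(0,0.1)$. Then $0\le L(x_T)-L(x^*)<\epsilon$ in each of the following cases.
\begin{itemize}
\item {\bf Part 1.} Iteration \eqref{eq:gd} is run from any $x_0$, and $T\ge3(\Lambda/l)\ln(1+\Lambda r_0^2/\epsilon)$.
\item {\bf Part 2.} Iteration \eqref{eq:pgd} is run from $x_0=0$, and $T\ge\log_{64}(n/\epsilon)$.
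\end{itemize}
Each step is deterministic and takes $O(n^2d+d^\omega)$ time.
\end{theorem}

\begin{proof}
The running time is Lemma~\ref{lem:time}. By Part 3 of Lemma~\ref{lem:gd}, we only need $\|\delta_T\|_Q^2\le\epsilon$.

{\bf Proof of Part 1.} Part 1 of that lemma gives $\|\delta_T\|_Q^2\le\Lambda\|\delta_T\|_2^2\le\Lambda e^{-lT/(3\Lambda)}r_0^2\le\epsilon$.

{\bf Proof of Part 2.} Every $x$ in the domain of $L$ satisfies $\|x^*\|_Q^2\le2L(x^*)\le2L(x)\le n+\|x\|_Q^2$. The domain is the complement of finitely many hyperplanes, so we may let $x\to0$. Hence $\|\delta_0\|_Q^2\le n$, and Part 2 of the lemma gives $\|\delta_T\|_Q^2\le64^{-T}n\le\epsilon$.
\end{proof}

If $\|x_0\|_2,\|x^*\|_2\le R$, the threshold in Part 1 is at most $12R^6\|w\|_\infty^4/(l\epsilon)$. This is $O(\epsilon^{-1}\exp(R^2))$ times $\|w\|_\infty^4/l$. It gives the count of \cite[Theorem G.1]{lsw+24}, whose proof absorbs the dependence on $w$ and $l$ into its polynomial. Part 2 meets that count with no hidden dependence on any parameter.

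\begin{theorem}[Formal version of Theorem~\ref{thm:newton_informal}]\label{thm:newton}
Let Assumption~\ref{ass:main} hold, let $\epsilon>0$, and let $M=100R^3\beta^{-3}$. Iteration \eqref{eq:newton} gives $\|x_T-x^*\|_2<\epsilon$ in each of the following cases.
\begin{itemize}
\item {\bf Part 1.} The point $x_0$ is arbitrary, and $T\ge\log_3(2+6Rr_0/(\beta\sqrt l\,\epsilon))$.
\item {\bf Part 2.} The point $x_0$ satisfies $Mr_0\le0.1l$, and $T>\log_{10}(r_0/\epsilon)$.
\end{itemize}
Each step is deterministic and takes $O(d\,\Tmat(d,n,n)+d^\omega)$ time.
\end{theorem}

\begin{proof}
Part 1 follows from Lemma~\ref{lem:newton}. For Part 2, Lemma~\ref{lem:warm} and induction give $\|\delta_t\|_2\le10^{-t}r_0$. The running time is Lemma~\ref{lem:time}.
\end{proof}

A good initial point in \cite{lsw+24} is one with $812\beta^{-9}R^5r_0\le0.1l$. Their hypotheses give $\beta\le\sigma_{\min}(A(x^*))\le R/\beta$ and $\beta<0.1$. So $R^2\ge\beta^6$, and $M\le812\beta^{-9}R^5$. Every such point is therefore covered by Part 2. Since $d\le n$, the cost of a step is also within the bound of \cite[Theorem G.2]{lsw+24}.

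\end{document}
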